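# Noisy Submodular Maximization via Adaptive Sampling: A Short and Self-Contained Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Singla, Tschiatschek, and Krause (2016) for ExpGreedy, an algorithm that maximizes a monotone submodular function from noisy evaluations. We prove their main theorem with one averaging inequality and no accumulation of error terms. We also prove the correctness and sample complexity of the exploration module TopX on which the algorithm runs. Here one chain of inequalities, with no case analysis, replaces the theory of combinatorial pure exploration. The only outside result we use is the sub-Gaussian tail bound. As a by-product, for $\delta\le 1/e$ the approximation guarantee holds in plain expectation, with no failure event.

## Introduction

ExpGreedy builds a set of at most $k$ items. In each iteration it asks an exploration module for a short list of items with large marginal gains, and adds a random member of the list. The main result of Singla, Tschiatschek, and Krause (2016), their Theorem 1, says that with probability at least $1-\delta$ the expected utility is at least $(1-1/e)f(S^{opt})-\epsilon$. Their Theorem 3 supplies the module and bounds its cost. We refer to their paper as STK.

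**The existing analysis.** STK compare the list with an equally large part of the unselected optimal items. They then unroll a recursion with an error term and bound the resulting sum. For the module they sketch a reduction to a theorem of Chen et al. (2014), whose proof goes through exchange classes and the width of a decision class.

Three steps of that analysis need further argument. First, a sum over part of the optimal set is equated with the sum over all its unselected items. For $f(S)=|S|$ and a list of length one, this would give $1\ge k-\epsilon/k$. Second, an expectation over the random picks is combined with a success event that depends on those picks. Third, it is asserted without proof that sharing samples between bandit instances can only help.

**Our approach.** We measure the distance to the target $f(S^{opt})-\epsilon$. One averaging step shows that this distance contracts exactly as in the noise-free case. For the module, we look at the cut-off value of its own ranking. Every undecided item lies close to this cut-off, and counting the items on either side bounds the gap. This argument concerns a single round, so it does not matter how earlier samples were shared.

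**Our contributions.**

- We give a short proof of Theorem 1 of STK, for all parameters and every module that meets their conditions.
- We give a direct proof of their Theorem 3, with explicit constants. Thus no work is left inside the module.
- We make the probability statement precise, and show that it can be dropped when $\delta\le1/e$.

## Related Work

**Greedy maximization.** The contraction by $1-1/k$ goes back to Nemhauser, Wolsey, and Fisher (1978). Buchbinder et al. (2014) extended it to a random choice among the $k$ best items, and STK adapt their proof. We use the same contraction and make no claim to it. Greedy selection with additive errors is also well studied, e.g., by Streeter and Golovin (2008). Absorbing a constant error into the target and inverse-transform coupling are both standard devices. Chen, Xing, and Crawford (2023) study the same noise model with a different, threshold-based algorithm.

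**Best subset identification.** TopX is a variant of CLUCB (Chen et al. 2014), and our confidence event and check of the stopping rule follow that work. The harder step is to show that a queried item has a confidence radius comparable to the gap. For related algorithms, this is proved by splitting into cases according to which items are truly among the best (Kalyanakrishnan et al. 2012; Gabillon, Ghavamzadeh, and Lazaric 2012; Jiang, Li, and Qiao 2017; Réda, Kaufmann, and Delahaye-Duriez 2021).

The idea of comparing confidence intervals with one cut-off comes from Kalyanakrishnan et al., who place it between two true values. We read it off the algorithm's own bounds, which removes the cases. The cited analyses give finer, item-dependent bounds that the theorems of STK do not need.

## Problem Statement

**Utility model.** The ground set $\mathcal V$ has $N$ items, and $f\colon2^{\mathcal V}\to\mathbb R$ is non-negative, monotone and submodular. We write $f(a|S)=f(S\cup\{a\})-f(S)$, which is zero for $a\in S$. Adding the items of a set $O$ to $S$ one at a time gives

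$$f(O)-f(S)\le f(O\cup S)-f(S)\le\sum_{o\in O}f(o|S).\tag{1}$$

**Observation model.** A query for item $i$ at the set $S$ returns an independent sample with mean $f(i|S)$ and $R$-sub-Gaussian noise. The average of $n$ such samples misses its mean by more than $u$ with probability at most $2e^{-nu^2/(2R^2)}$. Only Theorem 3 uses this model.

**Objective.** We compete with a set $S^{opt}$ that maximizes $f$ among sets of at most $k$ items.

## Maximization Under Noise

The algorithm of STK is as follows.

> **Algorithm 1: ExpGreedy.** Start from $S=\emptyset$. Repeat $k$ times: obtain $A=\mathrm{TopX}(\epsilon',\delta',k',S)$, pick $s\in A$ uniformly at random, and add $s$ to $S$. Return $S$.

The module always returns a set with $1\le|A|\le k'$. Call $A$ *valid* for $S$ if

$$\frac1{|A|}\sum_{a\in A}f(a|S)\ \ge\ \frac1{|B|}\sum_{b\in B}f(b|S)-\epsilon'\qquad\text{for all }B\subseteq\mathcal V\text{ with }|B|=|A|.\tag{2}$$

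Like STK, we assume in this section only that each call, whatever happened before it, is valid with probability at least $1-\delta'$. The module may use value queries, preference queries or anything else.

**The two sources of randomness.** In the main theorem, the probability refers to the module and the expectation to the picks. We separate the two by giving call $j$ a seed $U_j$. The seeds are uniform on $(0,1]$, and independent of each other and of the coins used for the picks.

Given the earlier lists and picks, call $j$ has finitely many possible outputs. Divide $(0,1]$ into intervals whose lengths are their probabilities, *valid outputs first*, and let $U_j$ select the output. This leaves the distribution of the run unchanged, and it ensures that

$$U_j\le1-\delta'\quad\Longrightarrow\quad\text{call }j\text{ is valid, whatever the earlier picks were.}\tag{3}$$

Write $U=(U_1,\dots,U_k)$.

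**Theorem 1** (STK, Theorem 1). *Let $\epsilon>0$, $\delta\in(0,1)$ and $1\le k'\le k$. Run Algorithm 1 with $\epsilon'=\epsilon/k$ and $\delta'=\delta/k$. With probability at least $1-\delta$,*

$$\mathbb E[f(S)\mid U]\ \ge\ (1-1/e)\,f(S^{opt})-\epsilon .$$

*If $k'=1$, then $f(S)$ itself satisfies this bound with probability at least $1-\delta$.*

The proof is in Appendix A. STK leave the conditioning implicit, and some care is necessary. Appendix B shows that, under their assumption on the module, the bound is false if one simply conditions on all calls being valid.

The same argument gives a guarantee that does not refer to seeds.

**Theorem 2.** *In the setting of Theorem 1, suppose $\delta\le1/e$. Then $\mathbb E[f(S)]\ge(1-1/e)f(S^{opt})-\epsilon$, where the expectation is over all randomness, including failed calls.*

The threshold $1/e$ is sharp: for $k=1$, a module may return a worthless item with probability $\delta$. The proof is also in Appendix A.

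## Exploration Module TopX

We now show that the module of STK meets the assumption above. Fix $S$ and put $\mu_i=f(i|S)$. For a vector $w$, write $w(B)=\sum_{i\in B}w_i$.

> **Algorithm 2: TopX.** Query every item once. Then, in rounds $t=1,2,\dots$:
>
> 1. Let $v_i$ be the average of the $T_t(i)$ samples of item $i$, and let $r_i=R\sqrt{2\log(4Nt^3/\delta')/T_t(i)}$.
> 2. For $l=1,\dots,k'$:
>    - Let $M$ consist of $l$ items with the largest $v_i$.
>    - Put $w_i=v_i-r_i$ for $i\in M$, and $w_i=v_i+r_i$ otherwise.
>    - Let $\widetilde M$ consist of $l$ items with the largest $w_i$.
>    - If $w(\widetilde M)-w(M)\le l\epsilon'$, return $M$. Otherwise nominate an item with the largest $r_i$ in the symmetric difference $M\triangle\widetilde M$.
> 3. Query each nominated item once.

An item nominated for several $l$ receives one sample, in line with the update $T_{t+1}(q)=T_t(q)+1$ of STK. We take $k'<N$. Otherwise the algorithm stops in its first round, by $l=N$ at the latest, and the proof of validity is unchanged.

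Let $\mu_{(1)}\ge\dots\ge\mu_{(N)}$ be the sorted gains, and define

$$\Delta_l=\mu_{(l)}-\mu_{(l+1)},\qquad H_{(l,\epsilon')}=N\min\Big\{\frac4{\Delta_l^2},\frac1{\epsilon'^2}\Big\},\qquad h=R^2\min_{1\le l\le k'}H_{(l,\epsilon')}.$$

**Theorem 3** (STK, Theorem 3). *Let $\epsilon'>0$ and $\delta'\in(0,1)$. Algorithm 2 always terminates. With probability at least $1-\delta'$, it returns a valid set and makes at most*

$$\max\big\{N,\ 128\,k'h\log(64h/\delta')\big\}$$

*queries.*

This is the bound $O(k'h\log(h/\delta'))$ of STK with explicit constants. We also display the $N$ initial queries, which the algorithm makes however small $R$ is. The proof is in Appendix C.

## Conclusions

The guarantees for ExpGreedy follow from two displayed inequalities. Inequality (4) gives the quality of the solution, and inequality (5) gives the cost of finding it. Neither requires tracking accumulated errors, distinguishing cases, or comparing the module with other bandit algorithms.

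## Appendix A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** By monotonicity there is an optimal set $O$ of size $\min\{k,N\}$. Put $D(S)=f(O)-\epsilon-f(S)$. If $A$ is valid for $S$, then averaging (2) over all $B\subseteq O$ of size $|A|$ and applying (1) gives

$$\frac1{|A|}\sum_{a\in A}f(a|S)\ \ge\ \frac1{|O|}\sum_{o\in O}f(o|S)-\frac\epsilon k\ \ge\ \frac{D(S)}k .\tag{4}$$

So after a valid call, the expected new value of $D$ is at most $(1-1/k)D(S)$, whatever the sign of $D(S)$.

With probability at least $1-\delta$, all $k$ seeds are at most $1-\delta/k$. Given such a $U$, the picks are still uniform and every call is valid by (3). Hence the output satisfies

$$\mathbb E[D(S)\mid U]\le(1-1/k)^kD(\emptyset)\le f(O)/e,$$

which is the claim. If $k'=1$, then $S$ is determined by $U$, so the expectation can be dropped. ∎

**Proof of Theorem 2.** Let $m$ be the number of seeds that are at most $1-\delta/k$. No iteration increases $D$, so the argument above gives $\mathbb E[D(S)\mid U]\le(1-1/k)^mf(O)$ for every $U$, with $0^0=1$. The seeds are independent, so

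$$\mathbb E[D(S)]\le\Big(1-\frac1k+\frac\delta{k^2}\Big)^kf(O).$$

It remains to see that the bracket is at most $e^{-1/k}$. For $k=1$ this is the assumption $\delta\le1/e$. For $k\ge2$ we have

$$e^{-1/k}\ge1-\frac1k+\frac1{2k^2}-\frac1{6k^3}\ge1-\frac1k+\frac5{12k^2},$$

and $5/12>1/e$. ∎

## Appendix B. Why the Conditioning Matters

The two examples below are not used in any proof. They show that two other readings of Theorem 1 fail for modules that meet the conditions of STK.

**Conditioning on all calls being valid.** Fix $\delta\in(0,1)$ and let $k'=k$ be even. Take $\mathcal V=\{x,z\}\cup Y$ with $|Y|=2k$, and put

$$f(S)=\mathbf 1[x\in S]+|S\cap Y|/k^2,\qquad\epsilon=1/k^2.$$

While $x\notin S$, the module returns $x$ together with $k-1$ unused items of $Y$, which is valid. Once $x\in S$, it returns the invalid set $\{z\}$ with probability $\delta/k$, and one unused item of $Y$ otherwise.

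Let $G$ be the event that all calls are valid. The runs that never pick $x$ lie in $G$, and have probability $(1-1/k)^k\to1/e$. Considering the runs that pick $x$ in the first $k/2$ iterations gives

$$\liminf_{k\to\infty}\Pr[G^c]\ge\gamma:=(1-e^{-1/2})(1-e^{-\delta/2})>0.$$

Hence $\limsup_k\mathbb E[f(S)\mid G]\le1-\frac1{e(1-\gamma)}<1-\frac1e$, while the required bound tends to $1-1/e$.

**Conditioning on an arbitrary representation of the module's randomness.** Take $\mathcal V=\{a,b,z\}$, $f(S)=|S\cap\{a,b\}|$, $k'=k=2$, $\epsilon=0.01$ and $\delta=1/2$. On the inputs $\emptyset,\{a\},\{b\}$ the module returns $\{a,b\},\{b,z\},\{a,z\}$, respectively. Each of these three inputs has its own independent coin, which replaces the answer by $\{z\}$ with probability $1/4$. On other inputs the module returns a best item.

With probability $37/64>\delta$, some coin calls for a replacement. Given any such outcome of the coins, the expected utility is at most $5/4$, which is less than $2(1-1/e)-0.01$.

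## Appendix C. Proof of Theorem 3

**Confidence intervals.** Draw the sample sequence of each item in advance. Let $\mathcal E$ be the event that, for all $i$ and $n$, the average of the first $n$ samples of item $i$ is within $R\sqrt{2\log(4Nn^3/\delta')/n}$ of $\mu_i$. By the tail bound, $\mathcal E$ fails with probability at most $\sum_{n\ge1}\delta'/(2n^3)<\delta'$. Since $T_t(i)\le t$, on $\mathcal E$ we have $|v_i-\mu_i|\le r_i$ in every round. In particular, $w_i\le\mu_i$ on $M$ and $w_i\ge\mu_i$ off $M$.

**Validity.** Suppose $\mathcal E$ holds and $M$ is returned at size $l$. For any $B$ of size $l$, cancelling the items of $B\cap M$ gives

$$\mu(B)-\mu(M)\le w(B)-w(M)\le w(\widetilde M)-w(M)\le l\epsilon'.$$

Dividing by $l$ gives (2).

**A nominated item has a large radius.** Suppose the test for $l$ fails, so that $M\ne\widetilde M$. Let $r$ be the radius of the nominated item, which is the largest in $M\triangle\widetilde M$. Choose a cut-off $c$ with $w_i\ge c$ on $\widetilde M$ and $w_i\le c$ off $\widetilde M$. For all $a\in M\setminus\widetilde M$ and $b\in\widetilde M\setminus M$,

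$$c-r\ \le\ w_b-r\ \le\ v_b\ \le\ v_a\ \le\ w_a+r\ \le\ c+r.\tag{5}$$

This has two consequences.

1. We have $w_b-w_a\le2r$. The set $M\triangle\widetilde M$ splits into at most $l$ such pairs, so $l\epsilon'<w(\widetilde M)-w(M)\le2lr$. Thus $r>\epsilon'/2$.
2. On $\mathcal E$, every item of $M\triangle\widetilde M$ has $|\mu_i-c|\le2r$. Items in both sets have $\mu_i\ge w_i\ge c$, and items in neither have $\mu_i\le w_i\le c$. So at least $|M\cup\widetilde M|\ge l+1$ gains are at least $c-2r$, and at most $|M\cap\widetilde M|\le l-1$ gains exceed $c+2r$. Thus $\Delta_l\le4r$.

Together these give $r^2\ge N/(4H_{(l,\epsilon')})$ on $\mathcal E$.

**Counting.** Assume $\mathcal E$, and fix an $l$ that attains the minimum in $h$. Suppose that $t\ge1$ rounds pass without a return, and put $x=\max\{t,N\}$. Some item is nominated for this $l$ at least $x/N$ times. Including its initial sample, it has at least $x/N$ samples at the last of these nominations. Comparing its radius with the lower bound above yields

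$$x\le8h\log(4Nt^3/\delta')\le32h\log(2x/\delta').$$

Applying $\log y\le\sqrt y$ to the right-hand side gives $2x/\delta'\le(64h/\delta')^2$. Substituting this back gives $x\le64h\log(64h/\delta')$. The number of queries is therefore at most

$$N+k't\le2k'x\le128\,k'h\log(64h/\delta').$$

If the algorithm returns in its first round, it makes $N$ queries.

Finally, the inequality $r>\epsilon'/2$ did not use $\mathcal E$. The same count with $R^2N/\epsilon'^2$ in place of $h$ therefore shows that every run terminates. ∎
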